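# Data-Independent Views and the Rademacher Complexity of Co-Regularization on Clustered Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Co-regularization uses unlabeled data to shrink a kernel class, and Rosenberg and Bartlett computed the resulting Rademacher complexity for any given pair of views. We ask how small a good choice of views can make it. Our test case is the cluster assumption: the $u$ unlabeled points form two clusters in $\mathbf R^d$, each connected at scale 1 and at distance at least $c>1$ from the other. The clusters determine the labels, and $\ell$ labeled points are drawn uniformly from this sample. The views may be arbitrary random kernels, but the views and parameters are fixed before the sample is seen.

Suppose $d\ge C\log u$. We show that for any two views there is a clustered sample on which the class either contains no predictor appreciably better than zero, or has complexity $\Omega(\sqrt{u/\ell})$. This is the order attained by memorizing the sample. More views help, but polynomially many are needed. For $c^2\ge3$, the number of views needed to obtain an accurate class of complexity $O(1/\sqrt\ell)$ lies between $\Omega(u^{2/(c^2+1)})$ and $u^{2/(c^2-1)+o(1)}$. A finer form of the lower bound meets the upper exponent as $c^2$ increases to any of $5,7,9,\ldots$.

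## 1 Introduction

A co-regularized learner keeps several function classes, called views, and discards the predictors that cannot be matched across views on the unlabeled data. Some problems come with natural views. For the rest the user has to manufacture them, and would like to know how much the best manufactured views could achieve. This paper studies that question under the cluster assumption [16], one of the most favorable settings for semi-supervised learning. With two well separated connected clusters, one label from each determines all the others.

The use of agreement between views goes back to co-training [3], and the kernel algorithm we study appears in [19, 4]. In [17], Rosenberg and Bartlett express the Rademacher complexity of the two-view class in terms of the kernel matrices, and they ask whether this expression can guide the choice of views. In [20], the class is identified with a ball in a single reproducing kernel Hilbert space (RKHS), which leads to localized bounds. These results, like those of [6], take the views as given. Experiments have used views manufactured from random feature splits [4, 17] and random features [10]. Among negative results, [12] limits the advantage of manifold regularization over supervised learning for classes of bounded capacity, and [18] treats contrastive learning with disjoint augmentations; see [11] for a survey. We know of no earlier lower bound on the number of views that holds for every choice of kernels.

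The closest results mathematically are the lower bounds for locality-sensitive hashing [13, 15]. A hash function defines a view, consisting of the functions that are constant on its cells. Such a view can only equate the values at two colliding points. A general RKHS can impose approximate linear relations among any number of points without producing any collision, so bounds on collision probabilities do not apply to it.

Our main result, Theorem 2, covers arbitrary kernels. Let $h\ge2$ be an integer with $c^2<2h+1$, and fix $m$ views and their parameters before seeing the sample. If $d\ge C\log u$ and $u\ge Cm^h$, then on some clustered sample the co-regularized class either has nearly trivial accuracy or has Rademacher complexity

$$\Omega\left(\sqrt{\frac{u}{m^h\,\ell}}\right).$$

For two views, or any fixed number, this is the order attained by a single view that ignores the unlabeled data. At the other end, Theorem 1 shows that $u^{2/(c^2-1)+o(1)}$ hash views give an accurate class of complexity $O(1/\sqrt\ell)$. The power $m^h$ is therefore the right one as $c^2\uparrow2h+1$. The lower bound survives localization at constant radius. It also survives choosing among $N$ candidate settings after seeing the data, at the cost of a factor $N^2$. It is a worst-case statement about the complexity of the class, and does not bound the test error of a particular algorithm from below.

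Section 2 defines the classes. We state the theorems in Section 3, interpret them in Section 4, and prove them in Section 5.

## 2 Co-Regularization with Many Views

Let $\mathcal F_1,\ldots,\mathcal F_m$ be RKHSs of functions on $\mathbf R^d$, and fix parameters $\gamma_k>0$ and $\lambda_{kk'}\ge0$. For a list $Z$ of unlabeled points, the co-regularized class $\mathcal J(Z)$ consists of the averages $\varphi=\frac1m\sum_k f_k$ with $f_k\in\mathcal F_k$ and

$$\sum_k\gamma_k\|f_k\|_{\mathcal F_k}^2+\sum_{z\in Z}\sum_{k<k'}\lambda_{kk'}\,[f_k(z)-f_{k'}(z)]^2\le1.$$

For $m=2$ this is the class of [17]. Lists may contain repeated points, and sums over lists count repetitions.

Our lower bound uses only the fact that each unlabeled point contributes a quadratic penalty of small rank. A *pointwise regularizer of rank $r$* consists of a real Hilbert space $H$, a feature map $s:\mathbf R^d\to H$, and a linear map $D(z):\mathbf R^r\to H$ for each $z\in\mathbf R^d$. It defines

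$$Q_Z=I+\sum_{z\in Z}D(z)D(z)^*,\qquad \mathcal J(Z)=\{x\mapsto\langle f,s(x)\rangle:\langle f,Q_Zf\rangle\le1\}.$$

Co-regularization with $m$ views has this form with $r=m-1$. Take $H=\bigoplus_k\mathcal F_k$ with squared norm $\sum_k\gamma_k\|f_k\|^2$. The penalty at $z$ is a positive semidefinite form in $(f_1(z),\ldots,f_m(z))$ that vanishes on constant vectors, so its rank is at most $m-1$.

Regularizers may be random. We assume only that inner products among the vectors $s(x)$ and the columns of the maps $D(z)$ are jointly measurable in the points and the randomness. The kernels need not be bounded, continuous or invariant.

### 2.1 Notation and Preliminaries

Define

$$V_Z(x)=\langle s(x),Q_Z^{-1}s(x)\rangle=\sup_{\varphi\in\mathcal J(Z)}\varphi(x)^2 .$$

Appending points to $Z$ can only shrink $\mathcal J(Z)$ and decrease $V_Z$.

For labeled inputs $x_1,\ldots,x_\ell$ and independent uniform signs $\sigma_i$, the empirical Rademacher complexity is

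$$\hat R_\ell(\mathcal J(Z))=E^\sigma\sup_{\varphi\in\mathcal J(Z)}\Big|\frac2\ell\sum_i\sigma_i\varphi(x_i)\Big|=\frac2\ell\,E^\sigma\Big\|\sum_i\sigma_iQ_Z^{-1/2}s(x_i)\Big\|.$$

As in [17], the Kahane–Khintchine inequality [8] and Jensen's inequality give

$$\frac1{\sqrt2}\,\frac U\ell\le\hat R_\ell(\mathcal J(Z))\le\frac U\ell,\qquad U^2=4\sum_iV_Z(x_i).\tag{1}$$

For two views, $U$ is the quantity in Theorem 3 of [17]. (The lower constant is printed there as $2^{-1/4}$. Two identical labeled points show that $2^{-1/2}$ is the correct value.)

## 3 Results

### 3.1 Setup for the Theorems

A list $Z=(z_1,\ldots,z_u)$ with labels $y_1,\ldots,y_u\in\{-1,1\}$ is a *$c$-clustered sample* if

- points with opposite labels are at Euclidean distance at least $c$, and
- any two points with the same label are joined by a chain of sample points with steps of length at most 1.

The class is built from all of $Z$. The labeled examples are drawn independently and uniformly from the pairs $(z_i,y_i)$. The unlabeled data thus reveal the input distribution exactly.

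Let $R_\ell(Z)$ be the expectation of $\hat R_\ell(\mathcal J(Z))$ over the labeled examples. By (1) and the Cauchy–Schwarz inequality,

$$\sqrt{\frac2\ell}\cdot\frac1u\sum_{z\in Z}\sqrt{V_Z(z)}\;\le\;R_\ell(Z)\;\le\;\frac2{\sqrt\ell}\Big(\frac1u\sum_{z\in Z}V_Z(z)\Big)^{1/2}.\tag{2}$$

A small class is useful only if it contains a good predictor. We use the clipped loss of [17], namely $L(\hat y,y)=(\tau(\hat y)-y)^2/4$ with $\tau(\hat y)=\min(1,\max(-1,\hat y))$, and set

$$\operatorname{App}(Z)=\inf_{\varphi\in\mathcal J(Z)}\frac1u\sum_{i=1}^uL(\varphi(z_i),y_i).$$

The zero predictor has loss $1/4$.

### 3.2 Theorems

We begin by showing that enough views capture the cluster assumption.

**Theorem 1.** *Fix $c>1$. For every $d$ and all sufficiently large $u$, there is a random choice of*

$$O\big((u\log u)^{2/(c^2-1)}\log^{3/2}u\big)$$

*views, with fixed parameters, that has the following property. For every $c$-clustered sample $Z$ of size $u$ in $\mathbf R^d$, with probability $1-O(1/\sqrt{\log u})$ over the views,*

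$$\operatorname{App}(Z)=0\qquad\text{and}\qquad R_\ell(Z)\le12/\sqrt\ell\ \text{ for all }\ell\ge1.$$

*The implied constants depend only on $c$.*

Our main result is the converse.

**Theorem 2.** *Fix an integer $h\ge2$, a separation $1<c<\sqrt{2h+1}$, and $\varepsilon\in(0,1/4)$. There are constants $C,\kappa>0$, depending only on $h,c,\varepsilon$, such that the following holds whenever*

$$r,N\ge1,\qquad u\ge CN^2r^h,\qquad d\ge C\log u.$$

*For every distribution over lists of $N$ pointwise regularizers of rank $r$ on $\mathbf R^d$, there is a $c$-clustered sample $Z$ of size $u$ such that, with probability at least $1-\varepsilon$, each regularizer in the list satisfies*

$$\operatorname{App}(Z)\ge\frac14-\varepsilon\qquad\text{or}\qquad R_\ell(Z)\ge\frac\kappa{N^2}\sqrt{\frac u{r^h\,\ell}}\ \text{ for all }\ell\ge1.$$

The regularizers may depend on $u,d,c$ and on the intended number of labels. The sample depends on their distribution but not on their realization.

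Let $m^*(u,c)$ be the least $m$ such that, in every dimension, some random choice of at most $m$ views and their parameters has the following guarantee. On each $c$-clustered sample of size $u$, with probability at least $1/2$, we have $\operatorname{App}(Z)\le1/10$ and $R_\ell(Z)\le12/\sqrt\ell$ for all $\ell$.

**Corollary 1.** *For $c>1$ and $h=\max\{2,\lfloor(c^2+1)/2\rfloor\}$,*

$$\Omega(u^{1/h})\le m^*(u,c)\le u^{2/(c^2-1)+o(1)}.$$

*For $c^2\ge3$ the lower exponent is at least $2/(c^2+1)$. The two exponents have the same limit as $c^2$ increases to any odd integer that is at least 5.*

*Proof.* The upper bound is Theorem 1. Since $c^2<2h+1$, we may apply Theorem 2 with $N=1$, $\varepsilon=1/10$ and $r=m^*$. Either $u<Cr^h$ or $\kappa\sqrt{u/r^h}\le12$. In both cases $r=\Omega(u^{1/h})$. □

## 4 Discussion

### 4.1 Two Views Compared with Memorization

Consider the single view with kernel $\mathbf 1\{x=x'\}$ and $\gamma=1/u$. It uses neither the geometry nor the unlabeled data. Its class fits every clustered sample of size $u$ exactly, and $R_\ell(Z)\le2\sqrt{u/\ell}$. By Theorem 2, in high dimension no fixed number of data-independent views improves this worst-case guarantee by more than a constant factor. This holds for every fixed separation $c$, however large. The generalization bound of [17] then needs $\ell=\Omega(u)$ labels to certify a nontrivial predictor.

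The restriction to data-independent views is necessary. The kernel indicating whether two sample points lie in the same connected component gives an accurate class of complexity $O(1/\sqrt\ell)$ by itself. Theorem 2 therefore gives a reason to build views from a neighborhood graph, as is done in [20].

### 4.2 Selection, Localization and Other Penalties

One might compute the expression of [17] for several candidate views and parameter values, and then pick the best. The list in Theorem 2 covers this, and also covers cross-validation, because all the candidates fail on the same sample. Selecting among $u^{o(1)}$ two-view candidates leaves the worst-case complexity at $u^{1/2-o(1)}/\sqrt\ell$.

One might also restrict attention to the localized class

$$\mathcal J^{\rm loc}(Z)=\Big\{\varphi\in\mathcal J(Z):\frac1u\sum_{z\in Z}\varphi(z)^2\le4\Big\}.$$

This contains every member of $\mathcal J(Z)$ whose unclipped squared error is no worse than that of zero. The form $\frac12\langle f,Q_Zf\rangle+\frac1{8u}\sum_z\langle f,s(z)\rangle^2$ defines a pointwise regularizer of rank $r+1$, whose class lies between $\mathcal J^{\rm loc}(Z)$ and $\sqrt2\,\mathcal J^{\rm loc}(Z)$. Hence Theorem 2 holds for $\mathcal J^{\rm loc}$ with different constants.

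The theorem also applies to other quadratic penalties. Comparing an RKHS function at $z$ with its values at $r$ perturbations of $z$, given by maps drawn in advance, has rank $r$. The penalty $\|\nabla f(z)\|^2$ in a smooth RKHS has rank $d$. For $d=\lceil C\log u\rceil$, it therefore saves at most a polylogarithmic factor over memorization in the worst case.

### 4.3 Interpretation of the Exponent

If the class is small, a path of unlabeled points must nearly determine the prediction at its endpoint. Each point on the path contributes one vector from an $r$-dimensional space to this determination. Among many more than $r$ random paths through that point, a typical path contributes a linear combination of what the others contribute. We can therefore delete the point and let the other paths do its work.

Repeating this $h$ times on both sides of one step of the path uses $O(r^h)$ points. In high dimension the new steps are nearly orthogonal, so the deletions open a gap of width nearly $\sqrt{2h+1}$. The regularizer still constrains the endpoint across this gap, although the cluster assumption now permits either label there.

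Exploiting linear dependence among local contributions is an idea from lower bounds for monotone span programs [2]. We also need to control norms without losing a power of $r$ at each deletion. For this we use leverage scores and exchangeability, in the spirit of leave-one-out analyses such as [14].

## 5 Proofs

### 5.1 Proof of Theorem 1

Agreement between partition views propagates along connected components, as observed in [3], and hashing is a standard way to find near pairs [5]. We need a hash family with the exponent $1/c^2$ of [1]. Correlated sampling [7] gives a short construction.

Fix $\beta\ge1$. Let $E_x\subset\mathbf R^d\times(0,\infty)$ be the region under the density of $N(x,I/(4\beta^2))$. Let points arrive in $\mathbf R^d\times(0,\infty)$ according to a Poisson process of unit intensity in space and time, and hash $x$ to the first arrival in $E_x$. Writing $\bar\Phi$ for the standard normal tail, two points collide with probability

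$$\frac{\operatorname{vol}(E_x\cap E_{x'})}{\operatorname{vol}(E_x\cup E_{x'})}=\frac{\bar\Phi(\beta\|x-x'\|)}{1-\bar\Phi(\beta\|x-x'\|)}.$$

This is at least $e^{-\beta^2/2}/(6\beta)$ at distance at most 1, and at most $e^{-\beta^2c^2/2}$ at distance at least $c$.

Choose $\beta$ so that $e^{\beta^2/2}=(u\log u)^{2/(c^2-1)}$, and draw $m=\lceil12\beta e^{\beta^2/2}\log u\rceil$ independent hash functions. Fix a spanning tree of each cluster with edges of length at most 1. With probability at least $1-1/u$, the endpoints of every tree edge collide under some hash function. The probability that some oppositely labeled pair ever collides is at most

$$u^2me^{-\beta^2c^2/2}=O(\beta/\log u)=O(1/\sqrt{\log u}).$$

Assume that neither failure occurs.

For $1\le k\le m$, let the kernel of $\mathcal F_k$ be the indicator of a collision under the $k$th hash function. Functions in $\mathcal F_k$ are constant on cells, and their squared norm is the sum of the squared cell values. Add the view $\mathcal F_0=\{0\}$, and set

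$$\gamma_k=\lambda_{0k}=\frac1{8mu},\qquad\lambda_{kk'}=4u^2\quad(1\le k<k'\le m).$$

Let $f_k$ equal $1+1/m$ times the label on each occupied cell, and zero elsewhere. The total penalty is at most $\frac12+\frac12$, and the average over the $m+1$ views reproduces the labels. Hence $\operatorname{App}(Z)=0$.

Now take any $\varphi\in\mathcal J(Z)$. The terms with weights $\lambda_{0k}$ give $\frac1u\sum_z\varphi(z)^2\le8$. At a sample point, each of $f_1,\ldots,f_m$ is within $1/(2u)$ of their mean. So $\varphi$ changes by at most $1/u$ along a tree edge, and by at most 1 within a cluster. On a cluster holding a fraction $\mu$ of the sample, it follows that

$$V_Z\le(1+\sqrt{8/\mu})^2\le2+16/\mu.$$

The average of $V_Z$ over the sample is at most 34, and (2) completes the proof. □

### 5.2 Proof of Theorem 2

We first prove a lemma that lets one set of unlabeled points be exchanged for others. We then construct a random configuration, called a gadget, that contains a gap of width $c$, and show that it constrains predictions almost as well as a connected path does. Finally we assemble paths and gadgets into a sample.

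#### 5.2.1 Exchanging Unlabeled Points

Fix a regularizer and a list $B$. For a finite set $S\subset\mathbf R^d$, let $B+S$ be $B$ followed by one copy of each point of $S$. Define a norm on $H$ by

$$|v|_S^2=\langle v,Q_{B+S}^{-1}v\rangle.$$

It decreases as $S$ grows.

Consider pairs $Y=(\rho,a)$, where $\rho\in H$ and $a:\mathbf R^d\to\mathbf R^r$ has finite support. Put

$$\|Y\|^2=\|\rho\|^2+\sum_z\|a_z\|^2,\qquad\Psi Y=Q_B^{1/2}\rho+\sum_zD(z)a_z.$$

The restriction $\Psi_S$ of $\Psi$ to pairs with $a$ supported in $S$ satisfies $\Psi_S\Psi_S^*=Q_{B+S}$. The formula for a least-norm solution gives

$$|v|_S=\min\{\|Y\|:\Psi Y=v,\ a\text{ supported in }S\}.\tag{3}$$

The minimizer is unique.

**Lemma 1.** *Let $(v_k,S_k)$, $k=0,\ldots,t$, be exchangeable random pairs, each consisting of a vector in $H$ and a finite set. Suppose that the span of $v_0,\ldots,v_t$ always has dimension at most $\delta(t+1)/2$. Then for every $K>0$,*

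$$\Pr\big(|v_0|_{S_1\cup\cdots\cup S_t}>2K/\sqrt\delta\big)\le\Pr\big(|v_0|_{S_0}>K\big)+2\delta.$$

*Proof.* Replace $v_k$ by zero whenever $|v_k|_{S_k}>K$. This preserves the hypotheses and accounts for the first term on the right. Let $Y_k$ be the minimizer in (3) for $(v_k,S_k)$, so that $\|Y_k\|\le K$.

Let $\Pi$ be the orthogonal projection of $\mathbf R^{t+1}$ whose kernel is $\{b:\sum_kb_kv_k=0\}$. Then $v_0=\sum_l\Pi_{0l}v_l$. Writing $Y_k'=\sum_{l\ne k}\Pi_{kl}Y_l$, we get

$$(1-\Pi_{00})\,v_0=\Psi Y_0',$$

and $Y_0'$ is supported in $S_1\cup\cdots\cup S_t$.

Both $\Pi$ and its diagonal part lie between $0$ and $I$, so their difference has operator norm at most 1. Therefore

$$\sum_k\|Y_k'\|^2\le\sum_k\|Y_k\|^2\le(t+1)K^2.$$

Exchangeability gives $E\|Y_0'\|^2\le K^2$ and $E\Pi_{00}=E\operatorname{tr}\Pi/(t+1)\le\delta/2$. By Markov's inequality, with probability at least $1-2\delta$ we have both $\|Y_0'\|\le K/\sqrt\delta$ and $\Pi_{00}\le1/2$. Now apply (3). □

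#### 5.2.2 Opening a Gap in a Path

Choose an even integer $n\ge2h(h+1)$ so large that $\alpha=\pi/(2n)$ satisfies

$$\frac{1-\cos^{2h+1}\alpha}{1-\cos\alpha}>c^2.$$

This is possible because the ratio tends to $2h+1$. Then choose $\nu>0$ and $\xi\in(0,1)$ with

$$2\nu(1+\xi)(1-\cos\alpha)\le1,\qquad2\nu(1-\xi)(1-\cos^{2h+1}\alpha)\ge c^2.$$

A *seed* is an independent $N(0,\nu I/d)$ vector. Every point we construct is a linear combination of seeds with a fixed coefficient vector of unit length. The *correlation* of two points is the inner product of their coefficient vectors. Call two points *adjacent* if their correlation is at least $\cos\alpha$, and *separated* if it is at most $\cos^{2h+1}\alpha$. Connectedness below refers to adjacency.

Points with correlation $\omega$ have squared distance distributed as $2\nu(1-\omega)\chi_d^2/d$. Since $\Pr(|\chi_d^2/d-1|>\xi)\le2e^{-d\xi^2/8}$, any $u$ such points satisfy the following with probability at least $1-u^2e^{-d\xi^2/8}$:

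$$\text{adjacent pairs are at distance}\le1\text{ and separated pairs are at distance}\ge c.\tag{4}$$

We will also use the inequality $\cos(j\alpha)\le\cos^j\alpha$ for $0\le j\le n$, which follows from the addition formula.

**Paths.** For uncorrelated points $z$ and $z'$, the *arc* from $z$ to $z'$ consists of the points $\cos(j\alpha)z+\sin(j\alpha)z'$ for $0\le j\le n$. Consecutive points are adjacent.

Fix a seed $o$, called the *hub*. A *random path* $P=(P_0,\ldots,P_{4n})$ consists of four successive arcs through the stations

$$P_0=o,\quad P_n=p,\quad P_{2n}=q,\quad P_{3n}=q',\quad P_{4n}=x,$$

where $p,q,q',x$ are new seeds. Its *head* is $\{P_0,\ldots,P_n\}$, its *tail* is $\{P_n,\ldots,P_{4n}\}$, and its *leaf* is $x$.

Let $2n\le j\le3n$. By rotation invariance of $(q,q')$, the middle arc given $P_j=z$ has the law of

$$P_i=\cos((i-j)\alpha)\,z+\sin((i-j)\alpha)\,\zeta,\qquad2n\le i\le3n,\tag{5}$$

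with $\zeta$ a new seed. The stations $p$ and $x$ are independent of this arc.

**Gadgets.** Fix $\delta\in(0,1)$, and put $t=\lceil2(r(n+1)+1)/\delta\rceil$ and $j_0=5n/2$. Start with a random path $P$, called the main path, with leaf $x$. We will cut it between $j_0$ and $j_0+1$, and treat the *hub side* and the *leaf side* separately.

An *anchor* consists of two stations $p',x'$ and a set $A$. The station $p'$ is a new seed. On the leaf side $x'=x$, and on the hub side $x'$ is a new seed. Draw $t$ paths with stations $p'$ at index $n$ and $x'$ at index $4n$, and with new middle stations. The set $A$ is the union of their tails. On the hub side it also includes their common head.

For each side and each level $e=1,\ldots,h$, draw $t$ anchors. They are shared by all the recursive calls on that side and level.

Define $G_0(z,j)=\{z\}$. For $e\ge1$, form $G_e(z,j)$ as follows. Draw paths $P^1,\ldots,P^t$, where $P^k$ uses the two stations of the $k$th anchor at level $e$, and its middle arc is given by (5) with a new seed. Let $A^k$ be the set of that anchor, and put

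$$S^k=A^k\cup\{P_i^k:i\ge n,\ |i-j|>h\}\cup\bigcup_{0<|i-j|\le h}G_{e-1}(P_i^k,i),\qquad G_e(z,j)=\bigcup_{k=1}^tS^k.\tag{6}$$

The gadget is $G=G^{\rm hub}\cup G^{\rm leaf}$, where

$$G^{\rm hub}=\{P_j:j\le j_0-h\}\cup\bigcup_{j_0-h<j\le j_0}G_h(P_j,j),$$

$$G^{\rm leaf}=\{P_j:j>j_0+h\}\cup\bigcup_{j_0<j\le j_0+h}G_h(P_j,j).$$

Each part uses the anchors of its own side. A call at level $e$ has

$$|j-j_0|\le(h-e+1)h.\tag{7}$$

Thus $j$ always lies in the middle arc, and for $e\ge1$ it is at least $h$ steps from both ends of that arc.

**Lemma 2.** *The gadget has $O(r^h)$ points, with a constant depending only on $h,n,\delta$. The set $G^{\rm hub}$ is connected, contains $o$, and does not involve the seed $x$. The set $G^{\rm leaf}$ is connected, contains $x$, and does not involve the seed $o$. Every point of $G^{\rm hub}$ is separated from every point of $G^{\rm leaf}$.*

*Proof.* The recursion draws $\sum_{e=1}^h(2ht)^e$ paths, and the anchors use $2ht^2$ more. Since $h\ge2$ and $t=O(r)$, the size bound follows. The statements about seeds are immediate from the construction.

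Call $o$ the root of the hub side and $x$ the root of the leaf side. Each anchor set is connected and contains its two stations and its root. For $e=1$, the set $S^k$ consists of $A^k$ and a tail with one point removed. Each of the two remaining pieces of the tail contains a station of the anchor. For $e>1$ there are again two such pieces, together with recursive sets that are connected and contain the root by induction. So $G_e$ is connected and contains the root for every $e\ge1$. The retained piece of the main path on each side also contains the root.

For separation, express a point of $G_e(z,j)$ in terms of $z$ and the other seeds used in the call. We claim that its coefficient on $z$ lies in $[0,\cos^e\alpha]$. This is clear for $e=0$. For $e\ge1$, consider the three terms of (6).

- Anchor points have coefficient zero.
- Retained tail points have coefficient in $[0,\cos(h\alpha)]$. On the middle arc this follows from (5). On the two neighboring arcs it holds because $j$ is at least $h$ steps from both ends of the middle arc.
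- Points of the recursive sets have coefficient in $[0,\cos^{e-1}\alpha\cdot\cos\alpha]$ by induction.

This proves the claim.

The two parts of the gadget share only the seeds $q,q'$ of the main path. Project the coefficient vectors onto these two coordinates. A hub-side point projects to $\omega P_j$, with $0\le\omega\le1$ and $2n\le j\le j_0$, where either $\omega\le\cos^h\alpha$ or $j\le j_0-h$. In both cases $\omega\cos^{j_0-j}\alpha\le\cos^h\alpha$. Likewise, a leaf-side point projects to $\omega'P_{j'}$, with $j_0<j'\le3n$ and $0\le\omega'\cos^{j'-j_0-1}\alpha\le\cos^h\alpha$. Their correlation is

$$\omega\omega'\cos((j'-j)\alpha)\le\omega\omega'\cos^{j'-j}\alpha\le\cos^{2h+1}\alpha.\qquad\square$$

#### 5.2.3 Constraining Predictions Across the Gap

Fix a regularizer of rank $r$, a list $B$, the value of the hub, and a threshold $\theta>0$. Call a path $P$ with leaf $x$ *loose* if $V_{B+P}(x)>\theta$.

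**Lemma 3.** *Suppose that a random path is loose with probability at most $\delta$. Then a gadget $G$ with leaf $x$ satisfies*

$$\Pr\big(V_{B+G}(x)>K\theta\big)\le C_h\delta,$$

*where $C_h$ depends only on $h$, and $K$ depends only on $h,n,\delta$.*

*Proof.* Rescale $s$ so that $\theta=1$. The points of a path are almost surely distinct. For any path $P$ with leaf $x$, the minimizer in (3) for $(s(x),P)$ gives a decomposition

$$s(x)=v_B(P)+\sum_{j=0}^{4n}v_j(P),\tag{8}$$

where $v_B(P)=Q_B^{1/2}\rho$ and $v_j(P)$ is in the range of $D(P_j)$. If $P$ is not loose, then $|v_B(P)|_\emptyset\le1$ and $|v_j(P)|_{\{P_j\}}\le1$ for every $j$.

*Removing the head.* Put

$$v_*(P)=v_B(P)+\sum_{j>n}v_j(P)=s(x)-\sum_{j\le n}v_j(P).$$

The first expression shows that $|v_*(P)|_{\operatorname{tail}(P)}\le1$ unless $P$ is loose. The second shows that $v_*(P)$ lies in a subspace of dimension at most $r(n+1)+1$ determined by the stations $p,x$.

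Let $A$ be an anchor set built on the stations $p,x$ of a random path $P$. Apply Lemma 1 to the vectors $v_*$ and the tails of $P$ and of the $t$ paths defining $A$. With probability at least $1-4\delta$, the path $P$ is not loose and

$$\Big|\sum_{j>n}v_j(P)\Big|_A\le1+2/\sqrt\delta.\tag{9}$$

*Replacing a point.* Let $P$ be the main path and fix a side. We show by induction on $e$ that, for every $j$ satisfying (7),

$$\Pr\big(|v_j(P)|_{G_e(P_j,j)}>K_e\big)\le\delta_e.\tag{10}$$

For $e=0$ take $K_0=1$ and $\delta_0=\delta$.

For $e\ge1$, let $P^1,\ldots,P^t$ and $S^1,\ldots,S^t$ be as in the definition of $G_e(P_j,j)$. For the analysis only, add $P^0=P$. Build a new anchor set $A^0$ on its stations $p,x$, including the head if we are on the hub side. Define $S^0$ by (6), using the same lower-level anchors as $S^1,\ldots,S^t$.

We can write

$$v_j(P)=\sum_{i>n}v_i(P)-\sum_{i>n,\ |i-j|>h}v_i(P)-\sum_{0<|i-j|\le h}v_i(P).$$

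Bound the first sum by (9). Each term of the second sum has $|\cdot|_{S^0}$ norm at most 1 when $P$ is not loose, because its point belongs to $S^0$. Bound the terms of the third sum by the induction hypothesis. Except with probability $4\delta+2h\delta_{e-1}$,

$$|v_j(P^0)|_{S^0}\le K':=1+2/\sqrt\delta+3n+2hK_{e-1}.$$

Now condition on $P_j$, on this side's anchors below level $e$, and, on the leaf side, also on $x$. By (5), the pairs $(P^k,A^k)$, $k=0,\ldots,t$, are conditionally independent and identically distributed. Their recursive calls use independent new seeds, so the same is true of the pairs $(v_j(P^k),S^k)$. These pairs are therefore exchangeable. All the vectors $v_j(P^k)$ lie in the range of $D(P_j)$, which has dimension at most $r$. Lemma 1 gives (10) with

$$K_e=2K'/\sqrt\delta,\qquad\delta_e=6\delta+2h\delta_{e-1}.$$

Finally, apply (10) with $e=h$ to the $2h$ replaced points in (8). All other points of the main path belong to $G$. Except with probability $\delta+2h\delta_h$, we obtain

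$$\sqrt{V_{B+G}(x)}=|s(x)|_G\le4n+2+2hK_h.$$

The ratio $\delta_h/\delta$ depends only on $h$. □

#### 5.2.4 Assembling the Sample

Fix $\delta$ with $C_h\delta\le\varepsilon/8$, and let $K$ be given by Lemma 3. From now on, implied constants depend only on $h,c,\varepsilon$. Let $g=\Theta(r^h)$ be an integer bounding the size of a gadget together with one arc, and put $n'=\lceil8(4n+2)/\varepsilon\rceil$.

Draw the hub $o$ and one more seed $o'$. For an integer $T$ chosen below, a *block* is a list with three parts.

1. There are $T$ independent gadgets, with leaves $x_1,\ldots,x_T$ and independent uniform signs $y_1,\ldots,y_T$. We add an arc from $x_j$ to $o$ if $y_j=1$, and from $x_j$ to $o'$ if $y_j=-1$. Copies of $o$ pad this part to length $gT$.
2. There are $gT$ independent random paths, called *test paths*.
3. There are $n'g$ extra copies of each $x_j$.

The block has length $b=(n'+4n+2)gT$, and the extra copies make up at least a fraction $1-\varepsilon/8$ of it.

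Let $M=\lceil5N/\varepsilon\rceil$, and take $T$ to be the largest integer with $Mb\le\varepsilon u/8$. Then

$$T=\Theta\big(u/(Nr^h)\big),\qquad b=\Theta(u/N).$$

By increasing $C$, we can make $T/N$ exceed any given constant. Set

$$\theta=\varepsilon^2T/(16K).$$

Draw $M$ blocks, independently given $o,o'$. Let $B_i$ be the concatenation of the first $i$ blocks, with $B_0$ empty. Form a list $Z_i$ of length $u$ by starting with $B_{i-1}$, appending as many whole copies of block $i$ as fit, and padding with copies of $o$. At most $Mb\le\varepsilon u/8$ entries lie outside the copies of block $i$.

Block $i$ is repeated $O(N)$ times. The final padding has fewer than $b$ entries, while the test paths already supply $\Omega(b)$ copies of $o$ in $B_i$. Therefore

$$Q_{B_i}\preceq Q_{Z_i}\preceq O(N)\,Q_{B_i}.\tag{11}$$

Give label $-1$ to every occurrence of a point in the leaf side or the added arc of a gadget with sign $-1$. Give all other entries label $+1$. By Lemma 2, the positive points are connected through $o$ and the negative points are connected through $o'$. Two oppositely labeled points either lie on the two sides of one gadget or share no seed. In both cases they are separated. By (4) and $d\ge C\log u$, each $Z_i$ is $c$-clustered with probability at least $1-\varepsilon/5$.

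The whole construction is independent of the regularizers.

#### 5.2.5 Large Complexity or Large Error

Fix one regularizer. Given $o,o'$ and the blocks, let $\eta_i$ be the probability that a new random path is loose relative to $B=B_i$. The sequence $\eta_i$ is nonincreasing. So for all but at most one $i\in\{1,\ldots,M\}$, either $\eta_i>\delta$ or $\eta_{i-1}\le\delta$. We treat these two events for a fixed $i$.

**The event $\eta_i>\delta$.** Let $X$ count the test paths of block $i$ whose leaves have $V_{B_i}>\theta$. Append one new random path $P$. Among these $gT+1$ paths, let $X'$ count those whose leaves have $V_{B_i+P}>\theta$. Monotonicity gives $X'\le X+1$.

Put $\mu=\varepsilon\delta/(20N)$. We may assume $gT\ge1/\mu$. The $gT+1$ paths are exchangeable, so

$$\delta\Pr(\eta_i>\delta,\ X\le\mu gT)\le\Pr(P\text{ is loose},\ X'\le\mu gT+1)\le\frac{\mu gT+1}{gT+1}\le2\mu.$$

Outside an event of probability $\varepsilon/(10N)$, the inequality $\eta_i>\delta$ therefore implies $X>\mu gT$. In that case (11) shows that a fraction $\Omega(1/N)$ of the entries of $Z_i$ have $V_{Z_i}=\Omega(\theta/N)$. By (2), for all $\ell$,

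$$R_\ell(Z_i)=\Omega\Big(\frac1N\sqrt{\frac\theta{N\ell}}\Big)=\Omega\Big(\frac1{N^2}\sqrt{\frac u{r^h\ell}}\Big).$$

**The event $\eta_{i-1}\le\delta$.** Condition on $o,o'$ and the first $i-1$ blocks, which determine this event. Let $W$ be $B_{i-1}$ followed by the $T$ gadgets of block $i$, without their added arcs. Then $\mathcal J(Z_i)\subseteq\mathcal J(W)$, and $W$ is independent of the signs $y_1,\ldots,y_T$ of block $i$.

Call a gadget $G$ with leaf $x$ *good* if $V_{B_{i-1}+G}(x)\le K\theta$. By Lemma 3, the gadgets are independently good with probability at least $1-\varepsilon/8$. By Hoeffding's inequality, except with probability $e^{-\varepsilon^2T/32}$, at most $\varepsilon T/4$ of them are not good. Condition on such an outcome, and define

$$\Gamma=\sup_{\varphi\in\mathcal J(W)}\frac1T\sum_{j=1}^Ty_j\,\tau(\varphi(x_j)).$$

Good leaves have $V_W(x_j)\le K\theta$. The contraction inequality [9, proof of Thm 4.12] says that applying the 1-Lipschitz map $\tau$ cannot increase an expected Rademacher supremum taken without absolute values. Using it on the good leaves,

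$$E^y\,\Gamma\le\frac\varepsilon4+\frac1T\Big(\sum_{j\text{ good}}V_W(x_j)\Big)^{1/2}\le\frac\varepsilon4+\sqrt{\frac{K\theta}T}=\frac\varepsilon2.$$

Changing one sign changes $\Gamma$ by at most $2/T$. By the bounded differences inequality, $\Gamma\le\varepsilon$ except with probability $e^{-\varepsilon^2T/8}$. For large $C$, the two exceptional probabilities sum to at most $\varepsilon/(10N)$.

The extra copies of $x_1,\ldots,x_T$ occupy at least a fraction $1-\varepsilon/4$ of $Z_i$, in equal shares. If $\Gamma\le\varepsilon$, then for every $\varphi\in\mathcal J(Z_i)$ the average of $y\,\tau(\varphi(z))$ over the sample is at most $5\varepsilon/4$. Since $L(\hat y,y)\ge\frac14-\frac12y\,\tau(\hat y)$, we get

$$\operatorname{App}(Z_i)\ge\frac14-\varepsilon.$$

**Choosing the sample.** Draw the list of regularizers, and independently draw the blocks and a uniform index $i\in\{1,\ldots,M\}$. The probability that some regularizer falls under neither event is at most $N/M\le\varepsilon/5$. The exceptional events above have total probability at most $\varepsilon/5$ over all $N$ regularizers.

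Conditioned on $Z_i$ being $c$-clustered, the conclusion of the theorem therefore fails with probability at most $(2\varepsilon/5)/(1-\varepsilon/5)<\varepsilon$. The labeled list $Z_i$ is independent of the regularizers, so some fixed $c$-clustered value of it has failure probability at most $\varepsilon$. □

## 6 Conclusions

We have bounded how far the choice of views can reduce the complexity computed in [17] while keeping an accurate predictor for high-dimensional clustered data. In the worst case, a fixed number of data-independent views gains only a constant factor over memorization. Reaching complexity $O(1/\sqrt\ell)$ takes polynomially many views, and hash views attain the best possible exponent in the limit as $c^2$ increases to any of $5,7,9,\ldots$.

Two questions remain. At other separations our exponents $1/h$ and $2/(c^2-1)$ differ, and general kernels might do better than hashing there. Also, a large class can contain a good predictor that a particular algorithm happens to find, so we do not know whether the test error of co-regularized least squares obeys the same lower bound.
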